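# A Generic Half-Rate Law for Learning in Symmetric LQG Tracking Games with Dependent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a dynamic linear quadratic Gaussian (LQG) game in which $N$ players repeatedly receive private observations of a static vector $V$ and see each other's actions. The players have identical noise covariances, and each is rewarded only for tracking the same lower-dimensional projection $CV$. We ask what they learn, in the linear perfect Bayesian equilibrium, about the coordinates of $V$ that enter nobody's reward. Generically, each player learns these coordinates at exactly half the rate she would obtain by pooling all observations, while she learns $CV$ at the full pooled rate. For time-invariant noise and one irrelevant coordinate, we prove this for all priors outside a closed null set. In arbitrary dimensions, we prove it for almost every choice of the prior and of the noise covariance of the first observation. For every prior, a steady state can have only two rates on the irrelevant coordinates: half the pooled rate, and the rate of an isolated player.

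## I. Introduction

In a centralized LQG problem the error covariance follows a Riccati recursion that does not involve the controller, and its long-run behavior is classical. In games with asymmetric information, actions also serve as measurements, so the covariances depend on the strategies [3]. Heydaribeni and Anastasopoulos [1], [2] considered players who repeatedly observe a static Gaussian state $V$ in independent noise. They showed that the hierarchy of estimates closes under linear strategies and characterized linear perfect Bayesian equilibria (PBE) by a backward/forward algorithm. Steady states are left as future work in [1].

A second line of work asks how well announcements aggregate information. Agents who exchange conditional expectations come to agree [4], [5], and in Gaussian models with fixed data they reach the centralized estimate [6], [7]. Learning is slower if actions are observed with noise [8] or are discrete [9], [10]; for discrete actions, strict gains over learning alone were established recently [11], [12]. Stationary Gaussian learning about a changing state is treated in [13]. These results concern the quantity that the agents are trying to match.

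In the model of [1], actions can have fewer dimensions than the state, although every player's filter tracks all of $V$. In this paper we ask what the players learn about *the part of $V$ that nobody is trying to match*. We know of no earlier result on this rate. We take identical noise covariances $Q$ and rewards $-|a^i-Cv|^2$, so that in equilibrium each player announces her estimate of $CV$.

One might expect the announcements to settle on a fixed statistic for $CV$, leaving each player alone with her own data on the other coordinates. For $N\ge3$ this behavior is unstable. Suppose that the announcements put a small weight on the irrelevant observations. Each player uses her own data to cancel the resulting error in the announcements of the other $N-1$ players. All of them do so at once, and the weight returns with the opposite sign. It is multiplied by the ratio of the precision that the others still hide to the precision that the player has. While this ratio exceeds one, the oscillation grows and releases hidden information. The two precisions add up, to first order, to the pooled precision, so the ratio equals one when each player has half of it.

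We make this argument rigorous. Let $\Sigma_t$ be a player's posterior covariance of $V$ at time $t$. We say that the *half-rate law* holds if

$$
t\,\Sigma_t=\frac1N\Big[2Q-QC'(CQC')^{-1}CQ\Big]+O\Big(\sqrt{\tfrac{\log t}{t}}\Big).\tag{1}
$$

Pooling would give the limit $Q/N$, and isolation would give $Q$. Under (1), any linear function of $V$ whose observation noise is uncorrelated with that of $CV$ is learned as if from $N/2$ observations per period. Our contributions are the following.

- For every prior, $CV$ is learned with a bounded lag behind pooling, and a steady state can have only the rates $1$ and $N/2$ on the remaining coordinates (Theorem 2).
- In every dimension, (1) holds for almost every prior and almost every covariance of the first observation (Theorem 3). Thus one scalar action per period can give each player half of the pooled precision on arbitrarily many irrelevant coordinates.
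- With time-invariant noise, as in [1], and one irrelevant coordinate, (1) holds for all priors outside a closed null set (Theorem 4).

The overshooting is related to Theocharis's instability of Cournot adjustment [14]. Its self-regulation resembles the edge of stability of gradient descent [15], [16]. Our potential function has the trace and log-determinant form used by Byrd and Nocedal [17]. The non-oscillating solutions in Section V-C are of the kind studied in the theory of delayed loss of stability [18], [19]. The proofs do not rely on results from these works.

Sections II and III give the model and the solution concept. Section IV derives the equilibrium recursion and a potential function for it. Section V proves the limit theorems, and Section VI concludes.

### A. Notation

A prime denotes transposition, a semicolon vertical concatenation, and $\mathfrak D$ a block diagonal matrix. We write $|\cdot|$ for the Frobenius norm and $\preceq$ for the semidefinite order. The state and action dimensions are $N_v$ and $N_a$, and

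$$n=N-1,\qquad m=N_a,\qquad r=N_v-N_a,\qquad \rho=(N-2)/N.$$

Matrices are split into blocks of sizes $m$ and $r$, and $(\cdot)_2$ denotes the last $r$ rows. For $X\succ0$, let $\operatorname{Sc}(X)=X_{11}-X_{12}X_{22}^{-1}X_{21}$. For every $K=[I;z]$,

$$
\operatorname{Sc}(X)=K'XK-(XK)_2'X_{22}^{-1}(XK)_2.\tag{2}
$$

Hence $\operatorname{Sc}(X)$ is the minimum of $K'XK$ over $z$. It is monotone in $X$, and $\operatorname{Sc}(X+I)\succeq\operatorname{Sc}(X)+I$.

## II. Model

There are $N\ge2$ players and a hidden state $V\sim\mathcal N(0,\Sigma)$. At each time $t=1,\dots,T$, player $i$ privately observes

$$x^i_t=v+w^i_t.$$

The noise vectors are centered Gaussian, independent of each other and of $V$. Their covariance is $Q_1$ at $t=1$ and $Q$ afterwards. The matrices $\Sigma,Q_1,Q$ are positive definite and commonly known. The players then simultaneously take public actions $a^i_t\in\mathbb R^m$. Player $i$ maximizes the expected sum of the rewards

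$$R^i(v,a_t)=-|a^i_t-Cv|^2,$$

where $C$ has rank $m<N_v$. Rewards are not observed during play. For $Q_1=Q$ this is an instance of the game in [1].

After a linear change of the coordinates of $V$, we may and do assume that $Q=I$ and $C=[C_1\ \ 0]$ with $C_1$ invertible. The last $r$ coordinates are the irrelevant ones, and the limit in (1) becomes $\mathfrak D(I/N,\,2I/N)$.

## III. Solution Concept

A PBE consists of strategies and beliefs such that beliefs follow Bayes' rule and each strategy is optimal after every private history $(x^i_{1:t},a_{1:t-1})$. We call a strategy *linear* if each action is a deterministic linear function of the player's own observations plus a function of past actions. This includes the strategies of [1] with deterministic gains.

The equilibrium found below does not depend on $T$. Limits as $t\to\infty$ therefore describe all long horizons at once.

## IV. Structured PBE

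### A. State Evolution

Let $P_1=Q_1^{-1}$ and $P_t=I$ for $t\ge2$, and define

$$
\xi^i_t=\sum_{s\le t}P_sx^i_s,\qquad F_t=\sum_{s\le t}P_s,\qquad G_t=\Sigma^{-1}+NF_t .
$$

Here $G_t$ is the pooled precision. Starting from $H_0=0$, set

$$
\begin{aligned}
M_t&=H_{t-1}+P_t,\qquad \Lambda_t=G_t-nM_t,\\
H_t&=M_t-M_tK_t(K_t'M_tK_t)^{-1}K_t'M_t,
\end{aligned}\tag{3}
$$

where $K_t=[I;z_t]$ is determined by $(\Lambda_tK_t)_2=0$. By induction, $M_t\succ0$ and $0\preceq H_t\preceq M_t\preceq F_t\prec G_t/N$, so the recursion is well defined. The matrix $H_t$ is the precision that one player has collected but not revealed.

**Theorem 1.** *The strategies $a^i_t=C\hat v^i_t$, where $\hat v^i_t$ is player $i$'s posterior mean, form a linear PBE. Every PBE in linear strategies generates the same play almost surely. Each player's posterior covariance is $\Sigma_t=\Lambda_t^{-1}$.*

*Proof.* We show by induction that, given past actions, $a^j_t$ is an invertible affine function of $y^j_t=K_t'\xi^j_t$. Suppose this holds through time $t-1$.

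Given $V=v$, the law of $x^j_{1:t-1}$ has density $\exp(v'\xi^j_{t-1}-\frac12v'F_{t-1}v)$ with respect to its law at $v=0$. At $v=0$, Gaussian conditioning shows that $\xi^j_{t-1}$ given $y^j_{1:t-1}$ is $\mathcal N(f^j_{t-1},H_{t-1})$, with $f^j_{t-1}$ linear in $y^j_{1:t-1}$. The likelihood of $y^j_{1:t-1}$ is therefore proportional to

$$
\exp\big(v'f^j_{t-1}-\tfrac12v'(F_{t-1}-H_{t-1})v\big).\tag{4}
$$

By conditional independence, player $i$ has precision $\Sigma^{-1}+F_t+n(F_{t-1}-H_{t-1})=\Lambda_t$ and mean

$$\hat v^i_t=\Lambda_t^{-1}\Big(\xi^i_t+\sum_{j\ne i}f^j_{t-1}\Big).$$

The matrices $\Lambda_t^{-1}C'$ and $K_t$ have the same column space, which completes the induction. Every action history can be decoded in this way. We take the corresponding Gaussian conditional laws as the beliefs at all histories.

Against linear opponents, player $i$ can subtract the public term from each of their actions. What remains does not depend on her own play. Her actions thus affect only her current rewards, and $C\hat v^i_t$ is her unique optimal action. This gives sequential rationality, and it determines the play of any linear PBE recursively. ∎

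We next write (3) in blocks. Let $E_t=(G_t)_{22}$ and $b=(G_t)_{21}$. Then $E_{t+1}=E_t+NI$, and $b$ is constant. Put

$$
\lambda_t=(\Lambda_t)_{22},\quad h_t=(H_t)_{22},\quad u_t=(M_tK_t)_2,\quad \sigma_t=K_t'M_tK_t .
$$

Since $H_t$ has rank $r$ and $H_tK_t=0$, we have $H_t=[-z_t\ \ I]'h_t[-z_t\ \ I]$ with $0\prec Nh_t\prec E_t$. The definition of $K_t$ gives

$$
nu_t=(G_tK_t)_2=E_tz_t+b.\tag{5}
$$

For $t\ge1$, with $q=u_{t+1}-z_{t+1}=h_t(z_{t+1}-z_t)$,

$$
\begin{aligned}
\lambda_{t+1}&=E_{t+1}-n(h_t+I),\qquad \mu_t:=n\lambda_{t+1}^{-1}h_t,\\
z_{t+1}&=-\mu_tz_t-\lambda_{t+1}^{-1}b,\\
\sigma_{t+1}&=I+z_{t+1}'z_{t+1}+q'h_t^{-1}q,\\
h_{t+1}&=h_t+I-u_{t+1}\sigma_{t+1}^{-1}u_{t+1}' .
\end{aligned}\tag{6}
$$

Thus $z_t$ is the weight on the irrelevant observations, and $\mu_t$ is the multiplier described in the Introduction.

Let $\ell_t=\operatorname{tr}(u_t\sigma_t^{-1}u_t')$. The last line of (6) and summation by parts give

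$$
\sum_{s\le t}\ell_s=O(t),\qquad \sum_{s\le t}\frac{\ell_s}{s}=O(\log t),\qquad \sum_s\frac{\ell_s}{s^2}<\infty.\tag{7}
$$

### B. A Potential Function

After the actions of period $t$, a player's precision is $\Lambda_t^+=G_t-nH_t=\Lambda_{t+1}-I$. Its lower block is

$$\lambda_t^+=E_t-nh_t=\lambda_t+nu_t\sigma_t^{-1}u_t'.$$

We measure her lag behind pooling on the relevant coordinates, before and after the actions, by

$$
e_t=\frac{\operatorname{Sc}(G_t)-\operatorname{Sc}(\Lambda_t)}n,\qquad
e_t^+=\frac{\operatorname{Sc}(G_t)-\operatorname{Sc}(\Lambda_t^+)}n .
$$

Both are positive semidefinite. Let $\theta_1,\dots,\theta_r\in(-1,\rho)$ be the eigenvalues of $2nE_t^{-1}h_t-I$. The eigenvalues of $2E_t^{-1}\lambda_t^+$ are then $1-\theta_j$. Define

$$
\phi_t=-\sum_j\log(1-\theta_j^2)=\log\frac{(\det E_t)^2}{\det(2nh_t)\det(2\lambda_t^+)},\qquad
\Phi_t=\operatorname{tr}e_t^++\phi_t .
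$$

Note that $\phi_t\ge0$, with equality exactly when $\lambda_t^+=E_t/2$.

Let $\tau=\tau_t$ be the largest eigenvalue of $E_t/N$. It equals $t$ plus a constant.

**Lemma 1.** *The sequences $\Phi_t$, $e_t$ and $\sigma_t$ are bounded. Moreover, for some $c>0$,*

$$
h_t\succeq ctI,\qquad |u_t|^2=O(\ell_t)=O(t),\qquad z_t=O(t^{-1/2}),\qquad \operatorname{tr}e_t^+=O(\ell_t/t).
$$

*The constants are locally uniform in $(\Sigma,Q_1)$.*

*Proof.* Apply (2) with $K=K_t$ to $G_t$, $\Lambda_t$ and $\Lambda_t^+$. Using (5) and $\Lambda_t^+K_t=G_tK_t$, we get

$$
e_t=\sigma_t-nu_t'E_t^{-1}u_t,\qquad
e_t^+=nu_t'\big[(\lambda_t^+)^{-1}-E_t^{-1}\big]u_t .
$$

Now $\sigma_t\succeq u_t'(M_t)_{22}^{-1}u_t\succeq Nu_t'E_t^{-1}u_t$ and $\lambda_t^+\succeq E_t/N$. Hence

$$
\sigma_t\preceq Ne_t,\qquad e_t^+\preceq n^2u_t'E_t^{-1}u_t.\tag{8}
$$

Also $\operatorname{Sc}(G_{t+1})-\operatorname{Sc}(G_t)=NI+O(t^{-2})$ and $\operatorname{Sc}(\Lambda_{t+1})\succeq\operatorname{Sc}(\Lambda_t^+)+I$, so

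$$
e_{t+1}\preceq e_t^++\big(1+O(t^{-2})\big)I.\tag{9}
$$

Let $\Delta_t=e_t-e_t^+=\sigma_t-nu_t'(\lambda_t^+)^{-1}u_t$. The two Schur complements of

$$\begin{bmatrix}\sigma_t&\sqrt n\,u_t'\\ \sqrt n\,u_t&\lambda_t^+\end{bmatrix}$$

are $\lambda_t$ and $\Delta_t$. Therefore $\Delta_t\succ0$ and $\det\Delta_t\det\lambda_t^+=\det\sigma_t\det\lambda_t$. Since $M_{t+1}\succeq I$, we also have

$$\det\sigma_{t+1}\det h_{t+1}=\det M_{t+1}\ge\det(h_t+I).$$

Combining these facts,

$$
\operatorname{tr}\Delta_{t+1}-m\ \ge\ \log\det\Delta_{t+1}\ \ge\ \log\frac{\det(h_t+I)\det(\lambda_t^++I)}{\det h_{t+1}\det\lambda_{t+1}^+}.
$$

Together with (9), this yields

$$
\Phi_{t+1}-\Phi_t\le 2\log\frac{\det E_{t+1}}{\det E_t}-\log\frac{\det(h_t+I)}{\det h_t}-\log\frac{\det(\lambda_t^++I)}{\det\lambda_t^+}+O(t^{-2}).
$$

The first term is $2r/\tau+O(t^{-2})$. In the next two we use $I\succeq E_t/(N\tau)$. As $2n/N=1+\rho$ and $2/N=1-\rho$, we obtain

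$$
\tau(\Phi_{t+1}-\Phi_t)\le\sum_j\Big[2-\tau\log\Big(1+\frac{1+\rho}{\tau(1+\theta_j)}\Big)-\tau\log\Big(1+\frac{1-\rho}{\tau(1-\theta_j)}\Big)\Big]+O(1/t).\tag{10}
$$

For $\tau\ge1$ and $x>0$ we have $\tau\log(1+x/\tau)\ge\log x$. So the right side of (10) is at most $c_1-\phi_t$ for a constant $c_1\ge1$. By (8), (9) and $|u_t|^2\le|\sigma_t|\ell_t$,

$$\operatorname{tr}e_t^+=O\big((1+\Phi_{t-1})\ell_t/t\big).$$

For large $t$ it follows that

$$
\Phi_{t+1}\le(1-1/\tau)\Phi_t+c_1/\tau+O\big((1+\Phi_{t-1})\ell_t/t^2\big).
$$

Thus $\max(c_1,\Phi_1,\dots,\Phi_t)$ grows at step $t$ by a factor of at most $1+O(\ell_t/t^2)$. By (7) it is bounded.

Bounded $\phi_t$ keeps the $\theta_j$ away from $-1$, which gives $h_t\succeq ctI$. The other claims follow from (9), (8) and (5). Every constant used is locally uniform in $(\Sigma,Q_1)$. ∎

The block inverse formula gives $\Sigma_t=K_t\operatorname{Sc}(\Lambda_t)^{-1}K_t'+\mathfrak D(0,\lambda_t^{-1})$. Hence Lemma 1 implies

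$$
\operatorname{Sc}(\Lambda_t)=NtI+O(1),\qquad t\Sigma_t=\mathfrak D\big(I/N,\ t\lambda_t^{-1}\big)+O(t^{-1/2}).\tag{11}
$$

The next lemma reduces the half-rate law to an upper bound on the accumulated instability

$$L_t=\sum_{s=1}^{t-1}\log\det\mu_s.$$

**Lemma 2.** *We have $t\Phi_t\le\rho L_t+O(\log t)$. Consequently, (1) holds if $N=2$ or if $L_t\le O(\log t)$.*

*Proof.* By Lemma 1 the $\theta_j$ stay in a compact subset of $(-1,1)$. Up to $O(1/t)$, the $j$th bracket in (10) therefore equals

$$
(1+\rho)\Big(1-\frac1{1+\theta_j}\Big)+(1-\rho)\Big(1-\frac1{1-\theta_j}\Big).
$$

Since $1-1/x\le\log x$, this is at most

$$\rho\log\frac{1+\theta_j}{1-\theta_j}+\log(1-\theta_j^2).$$

The sum over $j$ is $\rho\log\det\mu_t-\phi_t+O(1/t)$, because $\lambda_{t+1}=\lambda_t^++I$. Hence

$$
\tau_t\Phi_{t+1}-\tau_{t-1}\Phi_t\le\rho\log\det\mu_t+\operatorname{tr}e_t^++O(1/t).
$$

Summing, and using Lemma 1 and (7), proves the inequality.

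Under either hypothesis we obtain $\sum_j\theta_j^2\le\Phi_t=O(\log t/t)$. So $\lambda_t^+=E_t/2+O(\sqrt{t\log t})$, and (11) gives (1). ∎

## V. Steady States

### A. Arbitrary Priors

Some priors must be excluded from (1). If $Q_1=Q$ and $b=0$, then $z_t=0$ for all $t$, and each player learns the irrelevant coordinates alone. The following theorem shows that no third rate is possible in a steady state.

**Theorem 2.** *The following hold for all $\Sigma$ and $Q_1$.*

*(a) $C\Sigma_tC'=CQC'/(Nt)+O(t^{-2})$.*

*(b) If $t\Sigma_t$ converges, its limit in the coordinates of Section II is $\mathfrak D(I/N,\bar\lambda^{-1})$, where every eigenvalue of $\bar\lambda$ is $1$ or $N/2$.*

*(c) If $N=2$, then (1) holds.*

*Proof.* Part (a) follows from (11), and part (c) from Lemma 2.

For (b), use (11) and $E_t/N\preceq\lambda_t\preceq E_t$ to see that $\lambda_t/t$ converges to some $\bar\lambda$ with $I\preceq\bar\lambda\preceq NI$. Then $h_t/t$ converges, so $\ell_t=o(t)$ and $|u_t|^2=o(t)$. Also $\mu_t\to\bar\mu=N\bar\lambda^{-1}-I$. From (5) and (6),

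$$
u_{t+1}=-E_{t+1}\mu_tE_t^{-1}u_t+\tfrac1n\big[E_{t+1}\mu_tE_t^{-1}-E_{t+1}\lambda_{t+1}^{-1}+I\big]b .
$$

The bracket tends to zero, so $u_{t+1}=-\bar\mu u_t+o(1+|u_t|)$.

Let $p$ be a unit eigenvector of $\bar\lambda$ with eigenvalue $\nu\ne N/2$, and put $\gamma=(N/\nu-1)^2\ne1$. Then

$$|p'u_{t+1}|^2=\gamma|p'u_t|^2+o(1+|u_t|^2).$$

Summing and using $\sum_{s\le t}|u_s|^2=O(t)$ gives $(1-\gamma)\sum_{s\le t}|p'u_s|^2=o(t)$. For $t\ge2$ we have $\lambda_{t+1}-\lambda_t=I+nu_t\sigma_t^{-1}u_t'$ and $\sigma_t\succeq I$. Therefore $p'\lambda_tp=t+o(t)$, that is, $\nu=1$. ∎

### B. Generic Initial Information in Any Dimension

Up to a logarithmic error, $mL_t$ is the logarithm of the factor by which the recursion expands volume. The volume available to it grows only polynomially. This gives the bound required by Lemma 2.

**Theorem 3.** *Fix $N\ge2$, $N_a<N_v$, $C$ and $Q$. The half-rate law (1) holds for Lebesgue almost every pair $(\Sigma,Q_1)$.*

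*Proof.* The map $(\Sigma,Q_1)\mapsto(G_1,M_1)$ is a diffeomorphism onto $\{0\prec NM_1\prec G_1\}$. By Fubini's theorem, it suffices to fix $G_1$, and with it $b$ and all $E_t$, and to treat almost every $M_1$.

Let $\mathcal D_t=\{(z,h):0\prec Nh\prec E_t\}$, an open convex set. Equations (5) and (6) define a real-analytic map $\mathcal F_t:\mathcal D_t\to\mathcal D_{t+1}$. We write it as $(z,h)\mapsto(\tilde z,\tilde h)$, with intermediate quantities $u,q,\sigma$.

*Step 1: the Jacobian.* Factor the map as $(z,h)\mapsto(\tilde z,h)\mapsto(\tilde z,\tilde h)$. The first factor has determinant $\pm(\det\mu_t)^m$. In the second, $u$ and $q=u-\tilde z$ depend only on $\tilde z$. The derivative of $\tilde h$ with respect to $h$ is

$$X\mapsto X-BXB',\qquad B=u\sigma^{-1}q'h^{-1},$$

acting on symmetric matrices. If $\beta_1,\dots,\beta_r$ are the eigenvalues of $B$, then

$$
|\det D\mathcal F_t|=(\det\mu_t)^m\prod_{j\le k}|1-\beta_j\beta_k|.\tag{12}
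$$

Along an equilibrium orbit, Lemma 1 gives $B=O((1+\ell_{t+1})/t)$. The nonzero eigenvalues of $B$ are also those of

$$\sigma^{-1/2}q'h^{-1}u\,\sigma^{-1/2}=I-\sigma^{-1}+O(1/t),$$

where we used $q'h^{-1}u=\sigma-I-\tilde z'\tilde z+q'h^{-1}\tilde z$. Since $\sigma\succeq I$ is bounded, the $|\beta_j|$ are eventually bounded by a constant less than one. Hence, for large $t$,

$$
\log|\det D\mathcal F_t|=m\log\det\mu_t+O\big((1+\ell_{t+1})/t\big).\tag{13}
$$

*Step 2: preimages of null sets.* The determinant (12) is nonzero wherever $u=0$, and such points exist because $z\mapsto\tilde z$ is onto. By analyticity it is nonzero almost everywhere. So preimages of null sets under $\mathcal F_t$ are null.

The same is true of $M_1\mapsto(z_1,h_1)$. Indeed, the triple $(z_1,h_1,\sigma_1)$ has the same dimension as $M_1$ and determines it smoothly. Equation (5) gives $u_1$, and then

$$(M_1)_{22}=h_1+u_1\sigma_1^{-1}u_1',\qquad (M_1K_1)_2=u_1,\qquad K_1'M_1K_1=\sigma_1$$

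give the three blocks in turn.

*Step 3: injectivity.* We claim that a point $(\tilde z,\tilde h)$ with $\tilde h\succ I$ has at most one preimage. The point determines $u$ and $q$. The matrix $\sigma$ of any preimage is a positive definite fixed point of

$$
\mathcal G(\sigma)=I+\tilde z'\tilde z+q'(\tilde h-I+u\sigma^{-1}u')^{-1}q .
$$

This map is increasing, and $\mathcal G(\alpha\sigma)\prec\alpha\mathcal G(\sigma)$ for $\alpha>1$. Given two fixed points $\sigma$ and $\hat\sigma$, take the least $\alpha$ with $\hat\sigma\preceq\alpha\sigma$. If $\alpha>1$, then $\hat\sigma\preceq\mathcal G(\alpha\sigma)\prec\alpha\sigma$, contradicting minimality. So $\hat\sigma\preceq\sigma$, and by symmetry the two are equal. Finally, $\sigma$ determines $h=\tilde h-I+u\sigma^{-1}u'$ and $z=\tilde z-h^{-1}q$.

*Step 4: volume.* Let $\mathcal A_k\subset\mathcal D_k$ be the Borel set of states whose orbits satisfy $h_t\succ I$ and $|z_t|\le1$ for all $t\ge k$. Let $J_{k,t}$ be the absolute Jacobian determinant of $\mathcal F_{t-1}\circ\dots\circ\mathcal F_k$. By Step 3 this map is injective on $\mathcal A_k$, so

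$$
\int_{\mathcal A_k}J_{k,t}\le\operatorname{vol}\{(z,h)\in\mathcal D_t:|z|\le1\}=O(t^{r^2}).
$$

Therefore $\sum_t t^{-r^2-2}J_{k,t}<\infty$ on $\mathcal A_k$ outside a null set $\mathcal Z_k$.

By Step 2, the orbit of almost every $M_1$ avoids $\mathcal Z_k$ at time $k$, for every $k$. By Lemma 1, it lies in $\mathcal A_k$ for all large $k$. Fix such a $k$ beyond which (13) holds. Then $\log J_{k,t}\le O(\log t)$, and (13) and (7) give $L_t\le O(\log t)$. Lemma 2 completes the proof. ∎

The information is also available to an outsider who sees only the actions. By (4), her precision is $G_t-NH_t$. Whenever (1) holds, $h_t/t\to NI/(2n)$, so

$$
\frac{G_t-NH_t}{t}\to\mathfrak D\Big(NI,\ \frac{N(N-2)}{2(N-1)}I\Big).
$$

For $N\ge3$, she then learns the entire state.

### C. Time-Invariant Noise

Theorem 3 does not cover the slice $Q_1=Q$, which has measure zero. On that slice, we now describe all possible behaviors when there is one irrelevant coordinate.

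**Theorem 4.** *Let $Q_1=Q$, $N\ge3$ and $N_v=N_a+1$. For every $\Sigma$, either (1) holds or $\lambda_t=t+O(1)$. The priors of the second kind form a closed Lebesgue-null subset of the positive definite matrices.*

In the second case, everything the others ever reveal about the irrelevant coordinate is worth a bounded number of observations.

In this setting $z_t$ and $u_t$ are multiples of the row vector $b$, by induction. The recursion therefore reduces to the case $m=1$, with $b$ replaced by its length. We treat $b$ as an arbitrary real number. The only other parameter is $d=(\Sigma^{-1})_{22}>0$, and

$$\tau=t+d/N,\qquad E_t=N\tau,\qquad h_0=0,\qquad h_t\le t.$$

We first construct solutions that never oscillate. For $\kappa>0$, put $s=\tau-\kappa$ and try

$$z_t=Z(s),\qquad h_t=s+Y(s).$$

Write $f_+(s)=f(s+1)$ and $\delta f=f_+-f$. With $U(s)$ in the role of $u_{t+1}$, the recursion (6) becomes

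$$
\begin{aligned}
&(s+1+N\kappa)Z_++nsZ=-b+nY\,\delta Z,\qquad \delta Y=-U^2/\sigma,\\
&U=\delta(sZ)+Y\,\delta Z,\qquad \sigma=1+Z_+^2+(U-Z_+)\,\delta Z .
\end{aligned}\tag{14}
$$

**Lemma 3.** *For every $b_0>0$ there is an $S$ such that (14) has a solution holomorphic in $(s,b,\kappa)$ on*

$$\operatorname{Re}s>2S,\qquad |b|<b_0,\qquad |\operatorname{Im}\kappa|<\operatorname{Re}\kappa .$$

*Uniformly on this domain, $Z$, $Y$ and $U$ are $O(1/\operatorname{Re}s)$. They vanish at $b=0$. For real arguments they are real, and $Y\ge0$.*

*Proof.* Let $\mathcal M$ be the space of functions $f(s)=\int_{(0,1]}x^s\,\nu_f(dx)$ with finite norm $\|f\|=\int x^S|\nu_f|(dx)$. It is a complex unital Banach algebra under pointwise multiplication, and $|f(s)|\le\|f\|$ for $\operatorname{Re}s\ge S$. The operators $f\mapsto f_+$ and $\delta$ have norm at most one, and $\|1/s\|=1/S$. We need two further operators.

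First, let

$$
\mathcal T(f,g)(s)=\sum_{k\ge0}(g\,\delta f)(s+k)=\iint_{x<1}(xy)^s\frac{x-1}{1-xy}\,\nu_f(dx)\,\nu_g(dy).
$$

Then $\|\mathcal T(f,g)\|\le\|f\|\,\|g\|$ and $\delta\mathcal T(f,g)=-g\,\delta f$.

Second, for $0\le x\le y\le1$ let

$$\psi_y(x)=\frac1{y+n}\Big(\frac{x+n}{y+n}\Big)^{N\kappa},$$

and write $\dot\psi_y$ for its derivative. The function $Z_y(s)=\int_0^yx^{s-1}\psi_y(x)\,dx$ satisfies

$$sZ_y(s)=\frac{y^s}{y+n}-\int_0^yx^s\dot\psi_y(x)\,dx .$$

Since $(x+n)\dot\psi_y=N\kappa\psi_y$, it follows that

$$(s+1+N\kappa)Z_y(s+1)+nsZ_y(s)=y^s.$$

Define $\mathcal Rf=\int sZ_y\,\nu_f(dy)$. Then $Z=\mathcal Rf/s$ solves $(s+1+N\kappa)Z_++nsZ=f$. We have $\int_0^y|\dot\psi_y|\le|\kappa|/\operatorname{Re}\kappa\le2$. Hence $\mathcal R$ is holomorphic in $\kappa$, with

$$\|\mathcal R\|\le3,\qquad \|\delta\mathcal R1\|\le2\max_xx^S(1-x)\le2/S .$$

Now give pairs $(f,Y)\in\mathcal M^2$ the norm $\max(S\|f\|,\sqrt S\|Y\|)$. For a pair in the unit ball, set $A=\mathcal R(f-b)$ and $Z=A/s$, and define $U$ and $\sigma$ by the second line of (14). Uniformly in $(b,\kappa)$,

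$$\|A\|=O(1),\qquad \|Z\|+\|U\|=O(1/S),\qquad \|\sigma-1\|=O(S^{-2}).$$

For large $S$, the map

$$
(f,Y)\mapsto\big(nY\,\delta Z,\ \ \mathcal T(A,U/\sigma)+\mathcal T(Z,YU/\sigma)\big)
$$

is therefore holomorphic and sends the unit ball into a ball of radius $O(S^{-1/2})$. By Cauchy's estimate it is a contraction on the closed ball of radius $1/2$. Its iterates from zero converge uniformly in $(b,\kappa)$. So the fixed point is holomorphic in these parameters, real when they are real, and zero at $b=0$. It solves (14), with

$$Y(s)=\sum_{k\ge0}(U^2/\sigma)(s+k).$$

Finally, $|Z(s)|\le\|A\|/|s|$ and $|\delta A(s)|\le\|A\|/(\operatorname{Re}s-S)$. These give the bounds on $Z$ and $U$. The series gives the bound on $Y$ and its sign. ∎

*Proof of Theorem 4.* Fix a small closed disc of parameters $(b,d)$ in the half-plane $d>0$, and take $b_0$ larger than $|b|$ on it. The estimates in Steps 1 and 2, through (15), are uniform on the disc. By Lemma 1 there is a $c>0$ with $2ct\le h_t\le t$.

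*Step 1: an invariant family of curves.* For large $t$ and $\kappa\in[d/(2N),\,\tau-ct]$, let

$$\bar z_t(\kappa)=Z(\tau-\kappa),\qquad \bar h_t(\kappa)=\tau-\kappa+Y(\tau-\kappa).$$

By (5), $\bar z_t=(nU(\tau-\kappa-1)-b)/(N\tau)$. Cauchy's estimate on $\kappa$-discs of radius $d/(4N)$ gives

$$\frac{d\bar h_t}{d\kappa}=-1+O(1/t),\qquad \frac{d\bar z_t}{d\kappa}=O(t^{-2}).$$

These points therefore form a graph $z=g_t(h)$ over an interval whose interior contains $[2ct,t]$. The function $g_t$ is real-analytic in $(h,b,d)$ and has slope $O(t^{-2})$. The $\kappa$-intervals increase with $t$, so $\mathcal F_t$ maps the graph of $g_t$ into that of $g_{t+1}$.

*Step 2: the dichotomy.* Let $\omega_t=z_t-g_t(h_t)$ and $(\bar z,\bar h)=\mathcal F_t(g_t(h_t),h_t)$. Then

$$\bar z=g_{t+1}(\bar h),\qquad z_{t+1}-\bar z=-\mu_t\omega_t.$$

Hold $h_t$ fixed and regard $\tilde h=h_t+1-u^2/\sigma$ as a function of $\tilde z$. Between $\bar z$ and $z_{t+1}$ we have $|u|\le1+|u_{t+1}|=O(\sqrt t)$ and $\sigma\ge1$. The derivatives of $u$ and $\sigma$ there are $O(t)$ and $O(1+|u|)$, respectively. Thus

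$$|h_{t+1}-\bar h|=O\big(t(1+|u_{t+1}|)\big)\,|z_{t+1}-\bar z| .$$

Using the slope of $g_{t+1}$, we obtain

$$
\omega_{t+1}=-\mu_t\omega_t\Big[1+O\Big(\frac{1+|u_{t+1}|}{t}\Big)\Big].\tag{15}
$$

Choose $t_0$, the same throughout the disc, such that for $t\ge t_0$ the curves are defined and the error term has modulus at most $1/2$.

If $\omega_{t_0}=0$, the orbit coincides from $t_0$ on with a solution from Lemma 3. Then $h_t=t+O(1)$ and $\lambda_t=t+O(1)$.

If $\omega_{t_0}\ne0$, take logarithms in (15) and sum. Since $|u_t|=O(1+\ell_t)$, (7) gives $L_t=\log|\omega_t|+O(\log t)$. The sequence $\omega_t$ is bounded, so Lemma 2 gives (1).

*Step 3: the exceptional set.* The two cases exclude each other because $N\ge3$. Let $\mathcal E$ be the set of $(b,d)$ for which $\lambda_t=t+O(1)$. Locally it is the zero set of the real-analytic function $\omega_{t_0}$. Hence $\mathcal E$ is closed, and so is its interior. The half-plane $d>0$ is connected, so $\mathcal E$ is either null or the whole half-plane.

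Suppose the latter, and take $d=1$ and $b$ near zero. Lemma 3 and the Schwarz lemma give $|z_t|=O(|b|/t)$ uniformly for $t\ge t_0$. Thus

$$\eta_t=-t(t+1)\,\partial_bz_t\big|_{b=0}$$

is $O(t)$. On the other hand, at $b=0$ we have $z_t=0$, $h_t=t$ and $\lambda_t=t+1$. Differentiating $\lambda_tz_t+nh_{t-1}z_{t-1}=-b$ gives $\eta_t+n\eta_{t-1}=t$, with $\eta_0=0$. Therefore

$$
\eta_t=\frac tN+\frac n{N^2}\big(1-(-n)^t\big).
$$

This grows exponentially because $n\ge2$, a contradiction. So $\mathcal E$ is closed and null, and so is its preimage under $\Sigma\mapsto(|b|,d)$. ∎

## VI. Conclusion

We determined the generic steady state of the covariance recursion in symmetric LQG tracking games with dependent types. The players learn their common target at the pooled rate. Under the hypotheses of Theorem 3 or Theorem 4, they learn every remaining coordinate at half that rate, although no player has an incentive to communicate it.

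Two questions remain open. For $N\ge3$, time-invariant noise and two or more irrelevant coordinates, Theorem 2 restricts the possible limits, but we have not proved convergence for almost every prior. Our potential function also uses the symmetry of the players, and we do not know what replaces the factor one half when their noise covariances differ.
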